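# A Dichotomy for Robust Rent Division under I.I.D. Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Roommates who divide rooms and rent often know their valuations only approximately. Peters, Procaccia, and Zhu proposed adding noise to the reports and choosing the allocation that is most likely to be envy-free, or that has the least expected envy. They asked whether explicit, well-behaved noise admits direct algorithms. For the first objective, we classify all additive i.i.d. noise laws with a log-concave density. Under Gumbel noise, the optimum is given by a maximum-weight matching and a matrix scaling. It can be computed to any precision in polynomial time, and it tends to the lexislack solution as the noise vanishes. Under every other such law, including normal and uniform noise, it is NP-hard to approximate the optimum within a factor $b^n$, where $n$ is the number of roommates and $b>1$ depends on the law. For expected envy, the rule that solves the Gumbel case is an $n$-approximation for every distribution with finite means. For every log-concave law, a factor $n^{1-\varepsilon}$ is NP-hard to achieve when some roommates are noisy and the others are certain.

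## 1 Introduction

In rent division, $n$ roommates must each receive one of $n$ rooms and a share of the rent. When utilities are quasilinear, this can always be done so that nobody prefers another room at its price [Svensson, 1983]. Such *envy-free* allocations are easy to compute and are widely used [Gal et al., 2017]. But a roommate who has misjudged a room may become envious after moving in.

Peters et al. [2022] address this by treating the true valuations as noisy versions of the reports. They maximize the probability of envy-freeness, or minimize expected envy, by drawing samples and solving an integer program. Both problems are NP-hard on a worst-case list of samples. Such lists look nothing like the noise one would add in practice, and their paper ends by asking whether a simple, explicitly known distribution can be handled directly.

There is reason for hope. If the noise is log-concave, then finding the best prices for a given assignment is a convex problem. Without noise, the assignment can be chosen first, by maximizing welfare. The question is whether noise preserves this separation of rooms from prices.

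|       | Room 1 | Room 2 | Room 3 |
|-------|-----|-----|-----|
| Ann   | 450 | 450 | 100 |
| Ben   | 350 | 350 | 350 |
| Cam   | 350 | 350 | 350 |
| Price | 300 | 350 | 350 |

Table 1: Reports and prices. Exchanging rooms 1 and 2 between Ann and Ben leaves welfare unchanged, but it can change the probability of envy-freeness.

Consider Table 1, with independent noise uniform on $[-50,50]$. Ann's favorite is room 1 with probability $7/8$ and room 2 with probability $1/8$. Ben also takes room 3 seriously, and his probabilities are $38/48$ and $5/48$. It is therefore better, by a factor $38/35$, to give Ben room 1 and Ann room 2 than the reverse. If we move the discount to room 2, the comparison flips. Under Gumbel noise, by contrast, Ann and Ben would have the same odds between the two rooms at all prices.

Our main result shows that this small difference decides the complexity of the problem.

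**Theorem 1.1.** *Fix a log-concave density $f$, and let the true values be the reports plus i.i.d. noise with density $f$.*

*(a) If $f$ is a Gumbel density with rational scale, then the probability of envy-freeness can be maximized up to a factor $1-\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

*(b) If $f$ is not a Gumbel density, then there is $b>1$ such that maximizing it up to a factor $b^{-n}$ is NP-hard.*

Part (a) is short, and most of our work goes into part (b). It covers normal, uniform, logistic, Laplace, and exponential noise, and it needs no smoothness assumption. It also transfers to the multiplicative Uniform and Normal models of Peters et al., when the noise level is part of the input. Equivalently, part (b) says that the geometric mean of the roommates' individual probabilities of having no envy cannot be approximated within some constant factor. The hard instances have an exponentially small optimum, so the theorem does not exclude additive approximations.

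The rule behind part (a) is the *clearing rule*. It maximizes expected welfare and sets prices at which each room is the favorite of one roommate in expectation. We show that the lexislack rule of Peters et al. is its limit as Gumbel noise vanishes. For every distribution with finite means, the clearing rule also approximates the minimum expected envy within a factor $n$. If some roommates are noisy and the rest are certain, we prove that the exponent of $n$ cannot be improved for any log-concave law, unless P = NP.

**Related Work**

The model and both objectives are due to Peters et al. [2022]. Their hardness results concern exact optimization over lists of profiles. Aziz et al. [2024] maximize the probability of envy-freeness in house allocation with uncertain ordinal preferences. For indivisible goods with random values, Aloisio et al. [2024] study expected envy, and Igarashi and Oh [2026] identify cases in which ex-ante envy-free allocations are the most likely to be envy-free ex post. These models have no prices. We know of no earlier hardness result for rent division under a fixed i.i.d. noise law.

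The ingredients of the clearing rule are classical. Its convex program is the dual of semi-discrete optimal transport [Aurenhammer et al., 1998]. Gumbel noise gives logit choice probabilities [McFadden, 1974], and its link to matrix scaling [Sinkhorn, 1964] is familiar from matching markets [Galichon and Salanié, 2022]. Our limit theorem is closely related to the analysis of exponential penalties by Cominetti and San Martín [1994], and its proof uses the max-balancing condition of Schneider and Schneider [1991].

Yellott [1977] showed that, among i.i.d. laws, only Gumbel noise makes the odds between two alternatives independent of the others. We need a local version of this fact, which we prove from scratch. Using the minimizers of a gadget as a constraint is a standard idea in valued constraint satisfaction [Cohen et al., 2006]. The difficulty here is to obtain such a gadget from an arbitrary noise law, and to connect copies of it when every price is free and every agent may move.

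## 2 Preliminaries: Rent Division with Noise

There are $n$ agents and $n$ rooms. Agent $i$ reports a rational value $v_{ir}$ for room $r$, and her true value is a random variable $\tilde v_{ir}$. An *allocation* $(\sigma,p)$ consists of a bijection $\sigma$ from agents to rooms and prices $p\in\mathbb R^n$ that sum to 1. The envy of agent $i$ is
$$e_i=\max_r\,(\tilde v_{ir}-p_r)-(\tilde v_{i\sigma(i)}-p_{\sigma(i)})\ \geqslant 0 .$$
The two objectives are
$$\mathsf{EFrate}(\sigma,p)=\Pr[e_i=0\text{ for all }i],\qquad \mathsf{envy}(\sigma,p)=\mathbb E[\max_i e_i].$$
Neither changes if we add a constant to all prices, or to all values of one agent. We therefore allow negative values and ignore the sum of the prices when convenient.

Throughout, $f$ is a log-concave density with distribution function $F$. Such a density is bounded, tends to zero at $\pm\infty$, and has a finite mean. Its support is an interval, whose length we denote by $\omega\in(0,\infty]$. Under *i.i.d. noise $f$*, we have $\tilde v_{ir}=v_{ir}+\xi_{ir}$, where the $\xi_{ir}$ are independent with density $f$. The noise is *Gumbel* with scale $\tau>0$ if $F(t)=\exp(-e^{-(t-t_0)/\tau})$ for some $t_0$.

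For a vector $u$ of reported utilities, of any length, define
$$q_r(u)=\Pr[u_r+\xi_r\geqslant u_s+\xi_s\text{ for all }s],\qquad c_r(u)=-\log q_r(u).$$
We call $c_r$ the *cost* of holding room $r$. Under i.i.d. noise,
$$-\log\mathsf{EFrate}(\sigma,p)=\sum_i c_{\sigma(i)}(v_i-p).$$
Costs are invariant under a common shift of $u$, and they can only increase when rooms are added. Write $\varphi(x)=c_1(x,0)$ and $\lambda=\int f^2$.

**Lemma 2.1.**

*(a) Each $c_r$ is convex.*

*(b) Each $q_r$ is continuously differentiable, and for $s\ne r$,*
$$\frac{\partial q_r}{\partial u_s}=-\int f(t-u_r)f(t-u_s)\prod_{l\ne r,s}F(t-u_l)\,dt .$$

*(c) We have $\varphi(x)\geqslant\log 2-2\lambda x$ and $c_r(u)\geqslant 2\lambda\max_s(u_s-u_r)$.*

*Proof.* (a) The function $q_r$ is a marginal of a log-concave function of $(u,\xi)$, and such marginals are log-concave [Prékopa, 1973].

(b) We have $q_r(u)=\int f(t-u_r)\prod_{s\ne r}F(t-u_s)\,dt$. The displayed expression is continuous in $u$, because $f$ is bounded and translation is continuous in $L^1$. By Fubini's theorem it is the derivative in $u_s$. Shift invariance gives the derivative in $u_r$.

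(c) The first bound is the tangent to $\varphi$ at 0. The second follows since $c_r\geqslant0$ and $c_r(u)\geqslant\varphi(u_r-u_s)$ for $s\neq r$. $\square$

## 3 The Clearing Rule

For any distribution of true values with finite means, let
$$G(p)=\sum_r p_r+\sum_i\mathbb E\Big[\max_r\,(\tilde v_{ir}-p_r)\Big].$$
This function is convex, Lipschitz, and shift invariant. It attains its minimum, since
$$G(p)\geqslant\max_r p_r-\min_r p_r+\sum_i\min_r\mathbb E[\tilde v_{ir}].\tag{1}$$
The *clearing rule* selects an assignment of maximum expected welfare and prices that minimize $G$. If ties have probability zero, the condition $\nabla G=0$ says that every room is the favorite of one agent in expectation.

The rule minimizes expected *total* envy, because
$$T(\sigma,p):=\sum_i\mathbb E[e_i]=G(p)-\sum_i\mathbb E[\tilde v_{i\sigma(i)}].\tag{2}$$
Under Gumbel noise, this is the same as maximizing the probability of envy-freeness.

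**Theorem 3.1.** *Under i.i.d. Gumbel noise with scale $\tau$, every allocation satisfies*
$$\mathsf{EFrate}(\sigma,p)=e^{-T(\sigma,p)/\tau}.$$
*Hence the clearing rule maximizes $\mathsf{EFrate}$. For rational $\tau$, an allocation within a factor $1-\delta$ of the optimum can be found in time polynomial in the encoding length of $(v,\tau)$ and in $\log(1/\delta)$.*

*Proof.* The standard logit formulas are
$$q_r(u)=\frac{e^{u_r/\tau}}{\sum_s e^{u_s/\tau}},\qquad \mathbb E\Big[\max_s(u_s+\xi_s)\Big]=\tau\log\sum_s e^{u_s/\tau}+\mathbb E[\xi].$$
They give $\mathbb E[e_i]=\tau\,c_{\sigma(i)}(v_i-p)$, and summing over $i$ proves the identity.

The assignment is a maximum-weight matching. The function $G$ can be evaluated to any precision, and (1) confines its normalized minimizers to a box of polynomial encoding length. So the ellipsoid method minimizes $G$ up to additive error $\tau\delta$ in the stated time [Grötschel et al., 1988]. $\square$

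At the optimal prices, the matrix $Q_{ir}=q_r(v_i-p)$ is doubly stochastic. Thus the numbers $e^{-p_r/\tau}$ are the column multipliers in the Sinkhorn scaling of the matrix $(e^{v_{ir}/\tau})$.

The *lexislack* rule maximizes the slacks $\Delta_{ir}=(v_{i\sigma(i)}-p_{\sigma(i)})-(v_{ir}-p_r)$ in leximin order. Although it is defined without any reference to noise, it arises from the Gumbel case. The proof is in Appendix A.1.

**Theorem 3.2.** *Under i.i.d. Gumbel noise, the clearing prices converge to the lexislack prices as $\tau\to0$.*

## 4 Maximizing Probability of Envy-Freeness

We now turn to all other log-concave laws. The density $f$ is fixed and is not part of the input.

---

EF-RATE MAXIMIZATION WITH NOISE $f$

**Input:** A reported profile $v$.

**Task:** Find an allocation that maximizes $\mathsf{EFrate}$ under i.i.d. noise $f$.

---

**Theorem 4.1.** *Let $f$ be log-concave and not Gumbel. There is $b>1$ such that, unless P = NP, no polynomial-time algorithm always finds an allocation whose $\mathsf{EFrate}$ is at least $b^{-n}$ times the optimum.*

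The proof has three steps. We first give an identity that holds only for Gumbel noise. From its failure we obtain a group of interchangeable agents whose optimal prices break their symmetry. We then connect many such groups to encode a constraint satisfaction problem.

### 4.1 A Characterization of Gumbel Noise

Consider an agent who values $K+1$ rooms equally. The first $K$ have prices $p\in\mathbb R^K$, and the last has price $y$. Her cost in room $r\leqslant K$ is $g_r(p,y)=c_r(-p,-y)$. For $y\geqslant0$, put
$$A_K(y)=\int f(t)F(t)^{K-1}F(t+y)\,dt,\qquad B_K(y)=\int f(t)F(t)^{K-1}f(t+y)\,dt,$$
$$C_K(y)=\int f(t)^2F(t)^{K-2}F(t+y)\,dt,\qquad \beta_K=K^2\int f(t)^2F(t)^{K-2}\,dt .$$
Lemma 2.1(b) and shift invariance give
$$S_K(y):=-\frac{\partial g_r}{\partial y}(0,y)=\frac{B_K(y)}{A_K(y)},\qquad D_K(y):=\frac{\partial(g_1-g_2)}{\partial p_1}(0,y)=\frac{KC_K(y)+B_K(y)}{A_K(y)} .$$
Thus $D_K(y)$ measures how her odds between two rooms respond to a price change, and $\beta_K$ is the same quantity when the last room is absent.

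**Lemma 4.2.** *Suppose that for every $y\in(0,\omega)$ we have $D_K(y)=\beta_K$ for all sufficiently large $K$. Then $f$ is Gumbel.*

*Proof.* Fix $y\in(0,\omega)$, and replace $K$ by a complex variable $z$. The function
$$z^{-2}\big(zC_z(y)+B_z(y)-\beta_zA_z(y)\big)$$
is holomorphic and bounded on $\operatorname{Re}z>2$, and it vanishes at all large integers. The real zeros $z_k\geqslant 3$ of a nonzero bounded holomorphic function on this half-plane satisfy $\sum 1/z_k<\infty$, by the Blaschke condition [Rudin, 1987, Chapter 15]. So the function is identically zero.

Hence $D_K(y)=\beta_K$ for all $K\geqslant3$ and all $y\in(0,\omega)$. Let $y\to0$. Since $A_K(0)=1/(K+1)$ and $B_K(0)=C_K(0)=\int f^2F^{K-1}$, we obtain $\beta_{K+1}=\beta_K$. Call the common value $\beta>0$.

The substitution $s=F(t)$ now gives, for all $K\geqslant3$,
$$\int_0^1 f(F^{-1}(s))\,s^{K-2}\,ds=\frac{\beta}{K^2}=\int_0^1(-\beta s\log s)\,s^{K-2}\,ds .$$
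A bounded continuous function on $(0,1)$ that is orthogonal to all polynomials vanishes. Therefore $F'=-\beta F\log F$ on the interior of the support, and so $F(t)=\exp(-e^{-\beta(t-t_0)})$ there. As $F$ takes every value in $(0,1)$ on that interval, the interval is all of $\mathbb R$. $\square$

### 4.2 Breaking Symmetry

We will add linear terms to costs, and we will use the following fact twice. Suppose that $V(\theta)=\min_x[h(x)+\theta\cdot\ell(x)]$ is finite on an open convex set. Then $V$ is concave, hence continuous and almost everywhere differentiable. For every minimizer $x$, the vector $\ell(x)$ is a supergradient of $V$. So *for almost every $\theta$, all minimizers have the same $\ell(x)$.*

First consider one agent who prefers her room to $k$ others by margins $x\in\mathbb R^k$. For positive *weights* $\theta_1,\dots,\theta_k$ with sum at most $\lambda$, define
$$\Psi_\theta(x)=c_1(0,-x_1,\dots,-x_k)+\theta\cdot x .$$

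**Lemma 4.3.**

*(a) The function $\Psi_\theta$ has compact sublevel sets. For almost every $\theta$, its minimizer is unique.*

*(b) There is $\theta_*\in(0,\lambda/2]$ such that, for $k=1$ and $\theta\leqslant\theta_*$, every minimizer $a$ satisfies $(\lambda-\theta)a-\varphi(a)>1/10$.*

*Proof.* (a) Lemma 2.1(c) gives $\Psi_\theta(x)\geqslant\sum_j\theta_j|x_j|$. Uniqueness follows from the fact above.

(b) Choose $x_0>0$ with $\varphi(x_0)\leqslant1/40$, and let $\theta_*=\min\{\lambda/2,\,1/(40x_0)\}$. Since $\varphi'(a)=-\theta>-2\lambda=\varphi'(0)$, we have $a>0$. Thus $\varphi(a)\leqslant\Psi_\theta(a)\leqslant\Psi_\theta(x_0)\leqslant1/20$. Lemma 2.1(c) gives $\lambda a\geqslant(\log2-1/20)/2>0.32$. Hence $(\lambda-\theta)a-\varphi(a)>0.16-0.05$. $\square$

Next consider $K$ agents who share $K$ *inner rooms* with prices $p$. Each also has a private alternative, her *terminal*. Let $y_r$ be the price of the terminal of the agent who holds inner room $r$. For $w\in W=(0,\theta_*)^K$ with mean $\bar w$, define
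$$\Phi_w(p,y)=\sum_{r=1}^K\big[g_r(p,y_r)+\bar w\,y_r-w_rp_r\big].$$
This function is invariant under a common shift of all $2K$ prices. If $\min_r p_r=0$, Lemma 2.1(c) bounds the $r$th term below by $\lambda p_r+\bar w|y_r|$. So, modulo shifts, $\Phi_w$ has compact sublevel sets.

Under Gumbel noise, the best price for a terminal does not depend on which inner room its agent holds. The key lemma says that this fails for every other law.

**Lemma 4.4.** *If $f$ is not Gumbel, then there are $K\geqslant6$ and $w\in W$ such that $\Phi_w$ has a unique minimizer $(p^*,y^*)$ modulo shifts, and the entries of $y^*$ are not all equal.*

*Proof.* The linear part of $\Phi_w$ is $\sum_r w_r(\bar y-p_r)$, where $\bar y$ is the mean of $y$. So for almost every $w$, all minimizers have the same vector $(\bar y-p_r)_r$. Normalized to $\bar y=0$, they have the same $p$. Given $p$, the function is separable in the $y_r$. If two of these minimizers differed in $y_r$, we could change that coordinate alone and obtain a minimizer with the same $p$ and a different $\bar y$. Hence the minimizer is unique for almost every $w$.

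Suppose the lemma fails. Let $V(w)$ be the minimum of $\Phi_w$, and let $V^=(w)$ be its minimum subject to $y_1=\dots=y_K$. For each $K\geqslant6$, these functions agree almost everywhere on $W$. Both are continuous, so they agree everywhere.

Fix $y'\in(0,\omega)$. If $Y_K$ is the maximum of $K$ noise terms, then
$$S_K(y')=\frac{\mathbb E[f(Y_K+y')]}{\mathbb E[F(Y_K+y')]} .$$
The denominator is at least $1/2$. The numerator tends to 0, because $Y_K$ tends to the right end of the support. Take any $K\geqslant6$ with $S_K(y')<\theta_*$, and any $y''\in(y',\omega)$. For scalar $y\in[y',y'']$, we have $S_K(y)>0$ because $y<\omega$, and $S_K(y)\leqslant S_K(y')$ by convexity.

Define
$$w_r(p,y)=\frac{\partial}{\partial p_r}\sum_s g_s(p,y).$$
Shift invariance gives $\sum_s\partial g_s/\partial y=-\sum_rw_r(p,y)$. By symmetry, $w_r(0,y)=S_K(y)$. So there is a neighborhood $U$ of $0$ such that $w(p,y)\in W$ on $U\times[y',y'']$.

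Take a point $(p,y)$ of this set, and let $w=w(p,y)$. By construction, it is a stationary point of the convex function obtained by restricting $\Phi_w$ to equal terminal prices. Its value is therefore $V^=(w)=V(w)$, so it also minimizes $\Phi_w$ without the restriction. Differentiating in each $y_r$ separately gives
$$\frac{\partial g_r}{\partial y}(p,y)=-\bar w\qquad\text{for every } r .$$
Thus $g_1-g_2$ does not depend on $y$ throughout $U\times[y',y'']$. In particular, $D_K(y')=D_K(y'')$.

Let $y''\to\omega$. By dominated convergence, $A_K\to1/K$, $B_K\to0$, and $C_K\to\beta_K/K^2$. So $D_K(y')=\beta_K$ for all large $K$. By Lemma 4.2, $f$ is Gumbel, a contradiction. $\square$

Fix $K,w,p^*,y^*$ as in Lemma 4.4. The $K$ agents can hold the inner rooms in any order, so the optimal vectors of terminal prices are exactly the shifted permutations of $y^*$. We will use $K-3$ terminals to determine the shift.

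**Lemma 4.5.** *The indices can be ordered so that $y_1^*,y_2^*,y_3^*$ are not all equal and the following holds. If a permutation $\pi$ and a number $t$ satisfy $y_j^*=t+y^*_{\pi(j)}$ for all $j\geqslant4$, then $t=0$.*

*Proof.* Set aside one smallest and one largest entry. If the remaining entries are not all equal, choose the first three from among them, not all equal. Then $\min y^*-t$ and $\max y^*-t$ are both entries of $y^*$, which forces $t=0$.

Otherwise some value $\mu$ occurs at least $K-2$ times, and every other value occurs once. Put two copies of $\mu$ and one other entry first. At least $K-4\geqslant2$ copies of $\mu$ remain. So $\mu-t$ occurs at least twice, and again $t=0$. $\square$

### 4.3 The Reduction

Let $\Gamma$ be the set of permutations of the triple $(y_1^*,y_2^*,y_3^*)$. An instance of CSP($\Gamma$) is a list of $m$ triples of variables, called constraints. The goal is to give each variable a value so that every triple lies in $\Gamma$.

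If two of the three values coincide, this is positive 1-in-3-SAT. If they are distinct, it contains graph 3-coloring: add a fresh variable to each edge. Both problems have a hard gap with bounded occurrences [Jonsson et al., 2009]. That is, there are $d\in\mathbb N$ and $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable instances from those where every assignment violates at least $\gamma m$ constraints, even if each variable occurs at most $d$ times.

*Proof of Theorem 4.1.* Take such an instance, with $m$ large and no unused variables. We use constants $\delta,\eta,L,\rho$, chosen in this order and depending only on $f$.

**Construction.** Each agent has a few *acceptable* rooms and values all others at $-M$, where $M=n^2$.

Most agents are *residents*. A resident accepts her *home*, which she values at 0, and $k$ *options*, which have weights $\theta_j$ and offsets $o_j$. Offsets are zero unless stated otherwise. For each weight vector $\theta$ we fix a minimizer $a$ of $\Psi_\theta$, and the resident values option $j$ at $o_j-a_j$. When she is at home, her margins are
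$$x_j=a_j+(p_j-p_{\rm home}-o_j).\tag{3}$$
The instance has four kinds of components.

- *Blocks.* For each constraint $(z_1,z_2,z_3)$ and each $h\in\{1,2,3\}$, create $K$ inner rooms, $K$ terminals, and $K$ agents. These agents are not residents. Agent $j$ accepts the inner rooms and terminal $j$, and values them at 0.
- *Hubs.* For each variable $z$, create two residents with new homes $z$ and $z^\circ$. In block $h$ of $(z_1,z_2,z_3)$, terminal $j\leqslant3$ is an option of hub $z_j$. Terminal $j\geqslant4$ is an option of hub $z_h^\circ$, with offset $y_j^*$. A hub has at most $dK$ options. For each possible number of options, fix weights with sum at most $\theta_*$ for which $\Psi_\theta$ has a unique minimizer.
- *Chains.* A chain with weight $\theta$ and target room $r$ consists of $L$ residents with new homes $s_1,\dots,s_L$. The resident of $s_l$ has the single option $s_{l+1}$, with weight $\theta$, where $s_{L+1}=r$.
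- *Splitters.* Each terminal is the home of a resident whose options are the first rooms of $K+1$ new chains. Each option has the same weight as its chain. For $r\leqslant K$, chain $r$ has weight $w_r/K$ and targets inner room $r$ of the terminal's block. The last chain targets the home of the hub that has this terminal as an option, and it has the weight of that option.

There are equally many agents and rooms, and $m\leqslant n=O(m)$. The weights of each resident sum to at most $2\theta_*\leqslant\lambda$.

The values of options come from a finite list of real numbers that does not depend on $m$ or $L$. We replace each by a fixed rational within $\rho\leqslant 1$ of it, which changes (3) by at most $\rho$. The reduction then runs in polynomial time, with no assumption that $f$ is computable.

**Accounting.** Define a matrix $X$ as follows. A resident puts mass $\theta_j/\lambda$ on option $j$ and the rest of her unit mass on her home. A block agent puts $\bar w/\lambda$ on her terminal and $(1-w_r/\lambda)/K$ on inner room $r$.

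The rows of $X$ sum to 1, and so do the columns. Indeed, at each home, the mass that other agents put on it equals the mass its resident puts elsewhere. Inner room $r$ receives $1-w_r/\lambda$ from its block and $w_r/\lambda$ from $K$ chains.

Given an allocation, define
$$\mathsf{charge}_i=c_{\sigma(i)}(v_i-p)+\lambda\Big(\sum_rX_{ir}p_r-p_{\sigma(i)}\Big).$$
Since $X$ is doubly stochastic, the charges sum to $-\log\mathsf{EFrate}(\sigma,p)$. With $u=v_i-p$, Lemma 2.1(c) gives $c_{\sigma(i)}(u)\geqslant\lambda\sum_rX_{ir}(u_r-u_{\sigma(i)})$. Hence, at all prices,
$$\mathsf{charge}_i\geqslant\lambda\Big(\sum_rX_{ir}v_{ir}-v_{i\sigma(i)}\Big).\tag{4}$$

A *unit* is a single resident, or the $K$ agents of a block. A resident is *settled* if she holds her home, and a block is settled if its agents hold its inner rooms. Suppose we omit unacceptable rooms from the costs, which can only lower them. Then a settled block has total charge $\Phi_w(p,y)$, and a settled resident $i$ has charge $\Psi_\theta(x)+\sum_j\theta_jv_{ij}$.

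Accordingly, let the *baseline* of a block be $\min\Phi_w$, and that of a resident be $\min\Psi_\theta+\sum_j\theta_jv_{ij}$. The *excess* of a unit is its charge minus its baseline. The total excess $\mathsf{exc}(\sigma,p)$ differs from $-\log\mathsf{EFrate}(\sigma,p)$ by a number that does not depend on the allocation. We have three bounds.

1. A settled unit has nonnegative excess.
2. By (4), every unit has excess at least $-C_0$, for a constant $C_0>0$ independent of $m$, $L$, and $\rho$. If one of its agents holds an unacceptable room, its excess is at least $\lambda M-C_0$.
3. A chain resident who holds her option has excess at least $1/10$, provided $\rho$ is small. To see this, let $-a'$ be her value for the option. Her charge is at least $(\lambda-\theta)a'$ by (4), and her baseline is at most $\Psi_\theta(a')-\theta a'=\varphi(a')$. Now apply Lemma 4.3(b) and continuity.

**Decoding.** Choose $\delta>0$ so that distinct elements of the set $\{y_j^*-y_l^*:j,l\leqslant K\}$ are more than $30\delta$ apart. A hub is *accurate* if $|p_j-p_{\rm home}-o_j|\leqslant\delta$ for all its options. A block is *accurate* if there are $t$ and a permutation $\pi$ such that each terminal $j$ has price within $\delta$ of $t+y^*_{\pi(j)}$.

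By uniqueness of minimizers and compactness of sublevel sets, there is $\eta\in(0,1]$ such that, whenever $\rho\leqslant\delta/2$, every settled block or hub with excess below $\eta$ is accurate.

Give variable $z$ the value among $y_1^*,y_2^*,y_3^*$ that is closest to $p_z-p_{z^\circ}$. We claim that a constraint $(z_1,z_2,z_3)$ is satisfied if its three blocks and the hubs of its variables are accurate.

Consider block $h$, with its $t$ and $\pi$. For $j\geqslant4$, the number $y_j^*-y^*_{\pi(j)}$ is within $2\delta$ of $t-p_{z_h^\circ}$. By the choice of $\delta$ these numbers are all equal, and by Lemma 4.5 they are zero. So $(y^*_{\pi(1)},y^*_{\pi(2)},y^*_{\pi(3)})\in\Gamma$ and $|t-p_{z_h^\circ}|\leqslant2\delta$. It follows that
$$|p_{z_j}-p_{z_h^\circ}-y^*_{\pi(j)}|\leqslant4\delta\qquad(j=1,2,3).$$
Averaging over $j$ places $p_{z_h^\circ}$ within $4\delta$ of a number that does not depend on $h$. The three prices $p_{z_h^\circ}$ are thus within $8\delta$ of each other. With $\pi$ taken from the first block, we get $|p_{z_j}-p_{z_j^\circ}-y^*_{\pi(j)}|\leqslant12\delta$, which proves the claim. There is enough room to do the rounding with fixed rational thresholds.

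Put $\alpha=\gamma\eta/(4d)$.

**Completeness.** We show that a satisfying assignment $\chi$ yields an allocation with $\mathsf{exc}\leqslant\alpha m$.

Put every resident at home. Set $p_z=\chi(z)$ and $p_{z^\circ}=0$, and give each terminal the price of its hub plus its offset. In each block, the terminal prices form a permutation of $y^*$. Price the inner rooms at $p^*$, and assign them so that $\Phi_w$ is minimized. Give the first room of each chain the price of its splitter's home, and interpolate linearly from there to the price of the target.

For the moment, ignore rounding and unacceptable rooms. Blocks, hubs, and splitters have excess zero. A chain across which the price changes by $\Delta$ has total excess
$$L\,\big[\Psi_\theta(a+\Delta/L)-\Psi_\theta(a)\big].$$
This tends to 0 as $L\to\infty$, because $\Psi_\theta'(a)=0$. There are $3K(K+1)m$ chains, and the pairs $(\theta,\Delta)$ come from a fixed finite set. So we can fix $L\geqslant20(C_0+1)$ such that the chains contribute at most $\alpha m/3$.

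Each agent is now in one of finitely many situations, all of finite cost. By continuity, we can fix $\rho$ so small that rounding adds at most $\alpha m/3$ and each agent has no envy with probability at least a positive constant. All prices are bounded by a constant. So by Lemma 2.1(c), the unacceptable rooms reduce each of these probabilities by at most $ne^{-2\lambda(M-O(1))}$. This adds $o(1)$ to the total excess.

**Soundness.** We show that any allocation with $\mathsf{exc}\leqslant2\alpha m$ decodes to an assignment that violates fewer than $\gamma m$ constraints.

No agent holds an unacceptable room, since otherwise $\mathsf{exc}\geqslant\lambda n^2-C_0n$. Let $N$ be the number of unsettled splitters. An unsettled block or hub has an agent who holds a terminal, and this unsettles that terminal's splitter. So at most $2N$ blocks, hubs, and splitters are unsettled in total.

Each unsettled splitter holds the first room of one of her own chains. This forces all $L$ residents of that chain into their options. By bounds 2 and 3, the unsettled units have total excess at least
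$$NL/10-2NC_0\geqslant2N .$$
Together with bound 1, this shows that at most $\mathsf{exc}/\eta$ blocks and hubs are unsettled or have excess at least $\eta$. All others are accurate. Each block or hub is relevant to at most $d$ constraints, so at most $2\alpha md/\eta=\gamma m/2$ constraints are violated.

**Conclusion.** Since $n=O(m)$, there is a constant $b>1$ with $n\log b\leqslant\alpha m$. On a satisfiable instance, any allocation within a factor $b^{-n}$ of the optimum has $\mathsf{exc}\leqslant2\alpha m$. Decoding it and counting the violated constraints therefore solves the gap problem. $\square$

Theorems 3.1 and 4.1 together prove Theorem 1.1. The experiments of Peters et al. use multiplicative noise, and Appendix A.2 extends the lower bound to their Uniform and Normal models.

**Corollary 4.6.** *Let $\tilde v_{ir}=v_{ir}(1+\varepsilon\xi_{ir})$, where the $\xi_{ir}$ are i.i.d. uniform on $[-1,1]$, or i.i.d. standard normal, and $\varepsilon$ is part of the input. For some $b>1$, it is NP-hard to maximize $\mathsf{EFrate}$ up to a factor $b^{-n}$. This holds even if each agent's reports are positive and sum to 1.*

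## 5 Minimizing Expected Envy

For the second objective, the clearing rule has a guarantee that needs neither independence nor log-concavity.

**Proposition 5.1.** *For every distribution with finite means, the expected envy of the clearing rule is at most $n$ times the minimum.*

*Proof.* Every allocation satisfies $\mathsf{envy}\leqslant T\leqslant n\cdot\mathsf{envy}$, and the rule minimizes $T$ by (2). $\square$

For an explicit list of samples, minimizing $G$ is a linear program. So this is a polynomial-time $n$-approximation for the sample problem that Peters et al. proved NP-hard.

Now consider *partial noise $f$*. Here the input marks some agents as noisy. They receive i.i.d. noise $f$, and the reports of the others are exact. For Gumbel or uniform noise with rational parameters, $G$ can be evaluated to any precision in polynomial time. (For uniform noise, each expectation is the integral of a piecewise polynomial.) As in Theorem 3.1, we can then achieve the guarantee of Proposition 5.1 up to an exponentially small additive error. This is nearly the best possible, and Gumbel noise is no exception.

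**Theorem 5.2.** *For every log-concave $f$ there is $\kappa>0$ with the following property. For every $\varepsilon\in(0,1)$, under partial noise $f$, it is NP-hard to find an allocation with*
$$\mathsf{envy}(\sigma,p)\leqslant n^{1-\varepsilon}\min_{(\sigma',p')}\mathsf{envy}(\sigma',p')+\kappa/2 .$$

The proof, in Appendix A.3, is a reduction from 3-SAT. If a few noisy agents can trade rooms without changing the reported welfare, then no prices can prevent a constant amount of expected envy. We build an instance in which such trades can be avoided only by satisfying the formula.

## 6 Future Directions

Our classification assumes a log-concave density. Is Gumbel noise the only tractable case among all continuous laws? Lemma 4.4 uses convexity, and the accounting in Section 4.3 uses exponential tails, so both would need replacements.

We have not determined the best approximation factor for the probability of envy-freeness. Any allocation that is envy-free for the reports achieves $n^{-n}$ under i.i.d. noise. Is a factor $2^{-O(n)}$ achievable under normal noise?

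Finally, Theorem 5.2 uses agents who are certain of their values. The complexity of minimizing expected envy when all agents have the same noise remains open, even in the Gumbel case.

## A Omitted Proofs

### A.1 Proof of Theorem 3.2

The lexislack prices can be computed on any welfare-maximizing assignment [Peters et al., 2022, Appendix D.2]. Label the rooms so that the identity is such an assignment.

Let $p^\tau$ be the clearing prices, with sum 1. By (1), they remain bounded as $\tau\to0$. An allocation that is envy-free for the reports has $\mathsf{EFrate}\geqslant n^{-n}$. So by Theorem 3.1, the matrix $Q$ at $p^\tau$ has $Q_{ii}\geqslant n^{-n}$ for all $i$. Also, $Q_{ir}=Q_{ii}e^{-\Delta_{ir}/\tau}$.

For a nonempty proper subset $S$, write $\mu(S)=\min_{i\in S,\,r\notin S}\Delta_{ir}$. Double stochasticity gives
$$\sum_{i\in S,\,r\notin S}Q_{ir}=\sum_{i\notin S,\,r\in S}Q_{ir},$$
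and hence $|\mu(S)-\mu(S^c)|\leqslant\tau(n+2)\log n$. Every limit point $p$ of $p^\tau$ therefore satisfies $\mu(S)=\mu(S^c)$ for all $S$.

Consider another price vector $p+h$ with sum 1. It changes $\Delta_{ir}$ by $h_r-h_i$. Among the pairs with $h_i\ne h_r$, choose a pair $(i,r)$ whose slack $\mu$ at $p$ is smallest, and let $S=\{j:h_j\geqslant\max(h_i,h_r)\}$. All pairs that cross this cut have slack at least $\mu$, and one has slack exactly $\mu$. So $\mu(S)=\mu(S^c)=\mu$.

Some pair leaving $S$ thus has slack $\mu$ at $p$ and less at $p+h$, while all slacks below $\mu$ are unchanged. So $p+h$ is worse in leximin order. Every limit point is therefore the lexislack price vector. $\square$

### A.2 Proof of Corollary 4.6

Take the instance from Theorem 4.1 for the density $f$ of $\xi$. Shift its rows so that they have equal sums and entries $v'_{ir}\in[-4M,0]$. Let $\varepsilon=1/(4Mn^3)$, and let the reports be $1/\varepsilon+v'_{ir}$. They are positive with equal row sums, so a change of unit normalizes them. Before that change, the true values are
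$$1/\varepsilon+v'_{ir}+s_{ir}\xi_{ir},\qquad\text{where } s_{ir}=1+\varepsilon v'_{ir}\in[1-n^{-3},1].$$

Since $f$ is symmetric and unimodal, the density of $s_{ir}\xi_{ir}$ is at most $f/s_{ir}$. So the $\mathsf{EFrate}$ of every allocation is at most $(1-n^{-3})^{-n^2}=1+o(1)$ times its value under additive noise.

The same bound shows that each agent's probability of having no envy changes by $O(n^{-2})$. In the allocation from the completeness proof, these probabilities are bounded below by a constant. Its $\mathsf{EFrate}$ therefore changes by a factor $1\pm o(1)$. The reduction goes through with any smaller $b>1$. $\square$

### A.3 Proof of Theorem 5.2

We may assume that the noise has mean zero. Let $\kappa=\frac14\mathbb E[(\xi-\xi')^+]>0$, where $\xi,\xi'$ are independent noise terms. Take a 3-SAT formula with a large number $m$ of clauses, none containing complementary literals. Put $L=m^{\lceil3/\varepsilon\rceil}$.

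The rooms are the vertices of a directed graph. Each clause has three paths, one per literal, that meet only in a common final *sink*. For each pair of complementary literal occurrences, reserve an arc $s\to t$ on one of their paths and an arc $s'\to t'$ on the other. Add four new rooms, with arcs
$$s\to h_k\to t'\qquad\text{and}\qquad s'\to h'_k\to t\qquad(k=1,2).$$
Along each path, the reserved arcs are separated from each other and from both ends by $L$ ordinary arcs. A path without reserved arcs has length $L$.

Every room except the sinks is the home of an agent, whom we name after that room. She accepts her home and its out-neighbors. Each clause also has a *clause agent*, who accepts the first rooms of its three paths. Acceptable rooms are reported at 0 and all others at $-n^2$. The agents $s,s',h_k,h'_k$ are noisy, and the others are exact. We have $L\leqslant n=O(m^2L)$.

To *select* a literal, give its clause agent the first room of its path, and move every agent on the path one step forward. Selecting one literal per clause gives an assignment that uses only acceptable rooms.

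**Completeness.** Given a satisfying assignment, select one true literal per clause. In each reserved pair, at most one arc is used. Let $H=(2/\lambda)\log n$. Price the eight rooms of the pair as follows, and symmetrically if $s'\to t'$ is used.

| | $s$ | $h_1,h_2$ | $t'$ | $s'$ | $h'_1,h'_2$ | $t$ |
|---|---|---|---|---|---|---|
| neither arc used | $0$ | $H$ | $2H$ | $0$ | $H$ | $2H$ |
| $s\to t$ used | $3H$ | $3H$ | $4H$ | $0$ | $H$ | $2H$ |

Give both ends of each path price 0, and interpolate linearly along the ordinary arcs. Every exact agent has envy at most $4H/L$. Every noisy agent has slack at least $H$ toward every other room. Lemma 2.1(c) gives $\Pr[\xi-\xi'>x]\leqslant e^{-2\lambda x}$, so
$$\mathsf{envy}\leqslant\frac{4H}{L}+\frac{n^2e^{-2\lambda H}}{2\lambda}=O\Big(\frac{\log n}{L}\Big).$$
Since $n/L=O(m^2)=O(n^{2\varepsilon/3})$, this bound is $o(n^{-(1-\varepsilon)})$. An allocation with the guarantee in the theorem therefore has $\mathsf{envy}<\kappa$.

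**Soundness.** Let $\mathsf{envy}(\sigma,p)<\kappa$. Suppose another assignment $\sigma'$ differs from $\sigma$ on $k$ agents. Add up how much these agents prefer their rooms under $\sigma'$. The prices cancel, and so
$$\mathsf{envy}(\sigma,p)\geqslant\frac1k\,\mathbb E\Big[\Big(\sum_i(\tilde v_{i\sigma'(i)}-\tilde v_{i\sigma(i)})\Big)^+\Big].\tag{5}$$
If $\sigma$ used an unacceptable room, comparison with any selection of literals would give $\mathsf{envy}\geqslant n>\kappa$. So $\sigma$ uses only acceptable rooms.

Moreover, no set of at most four agents, one of them noisy, can all trade into other acceptable rooms. The sum in (5) would then be a nonempty sum of independent copies of $\xi-\xi'$, and Jensen's inequality would give $\mathsf{envy}\geqslant\kappa$.

If agent $s$ held $h_1$, then agent $h_1$ would hold $t'$ and agent $h_2$ would be at home. Exchanging the roles of $h_1$ and $h_2$ would be a forbidden trade. By symmetry, all rooms $h_k,h'_k$ are held by their own agents. If agent $s$ held $t$ and agent $s'$ held $t'$, then moving along $s\to h_1\to t'$ and $s'\to h'_1\to t$ would be another forbidden trade.

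Each clause agent holds the first room of a path, and so every agent on that path moves one step forward. Thus $\sigma$ selects a literal in each clause, and no two selected literals are complementary. Setting them to true satisfies the formula. $\square$
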